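\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathrm d}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\sS}{\mathsf S}
\newcommand{\sG}{\mathsf G}
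\newcommand{\col}{\mathsf c}

\title{Roughness and Scale of a Gaussian Random Field from Its Histograms:\\
Minimax Rates When Locations Are Coarse or Missing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the roughness and scale of a planar power-law Gaussian
random field can be estimated when the locations of the observations are partly or
wholly lost. The field has roughness $0<\phi_2<1$ and is sampled at the $N=n^2$
sites of a square grid, but each value is labelled only by the $D\times D$ cell
that contains it. For every $D$, the minimax rate for both parameters is
$(N/D^{2-\phi_2})^{-1/2}$ up to a factor $n^{o(1)}$, under increasing-domain and
fixed-domain asymptotics alike. In particular, both parameters can be estimated
consistently from the sorted list of all $N$ values, with no locations at all, and
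the rate is then $n^{-\phi_2/2}$. The upper bound is attained by a moment estimator
based on the periodogram of the heights. The lower bound rests on a multiscale
argument showing that the histogram of a strongly dependent field contains an
approximately independent Gaussian component, which hides almost all of the score.
\end{abstract}

\section{Introduction}\label{sec:intro}

The local behavior of an isotropic Gaussian surface is summarized by two numbers, a
roughness and a scale. In the power-law model they are the parameters $\phi_2$ and
$\phi_1$ of the generalized covariance
\begin{equation}\label{eq:model}
 K_{\phi_1,\phi_2}(h)=\phi_1\Gamma(-\phi_2)\|h\|^{2\phi_2},\qquad h\in\R^2 .
\end{equation}
We consider the fractal range $0<\phi_2<1$. For a grid of $N=n^2$ sites,
\citet{KS25} prove a joint central limit theorem for moment estimators at the rate
$N^{-1/2}$. They use self-similarity to carry it from increasing-domain (ID) to
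fixed-domain (FD) asymptotics. They then ask how far the sampling scheme may be
disturbed, and consider sparse deletions and displacements comparable with the grid
spacing. This paper asks how much of the information in the sample is owed to
knowing the locations at all.

\paragraph{Coarse locations.}
Divide the grid into square cells of side $D$, and suppose that we are told only
which cell each value came from. The data are then one sorted list per cell, or
equivalently one histogram with arbitrarily fine bins. This is what remains when
coordinates are replaced by a district code, or when a surface is summarized by its
height distribution. For $D=1$ nothing is lost. For $D=n$ no two observations are
known to be neighbors, so no spatial increment or sample variogram can be formed.

\paragraph{What a histogram retains.}
Measure heights in units of a typical difference between neighbors. The heights in
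a cell then occupy about $D^{\phi_2}$ unit bins. Since neighboring sites have
similar heights, the bin counts are overdispersed and correlated, in a way that
depends on both parameters. If each bin is worth one observation, the effective
sample size is
\begin{equation}\label{eq:Neff}
 N_*=(n/D)^2D^{\phi_2}=N/D^{2-\phi_2}.
\end{equation}
It is not evident that this count is correct. The bins are strongly dependent, and
each contains about $D^{2-\phi_2}$ exactly recorded values that a more elaborate
statistic might exploit.

\paragraph{Our contribution.}
We prove that \eqref{eq:Neff} is the right effective sample size.
\begin{enumerate}
\item \textbf{Estimation without locations.} For every $0<\phi_2<1$ and every $D$
above a power of $\log n$, a moment estimator has error $O_p(N_*^{-1/2})$
(Theorem~\ref{thm:upper}). For $D=n$ this is $n^{-\phi_2/2}$.
\item \textbf{A lower bound with the same exponent.} For every $D$ and every
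$\epsilon>0$, no estimator of either parameter improves on this rate by a factor
$n^{\epsilon}$, even if the other parameter is known (Theorem~\ref{thm:lower}).
This is the main part of the paper.
\item \textbf{Both regimes.} The same conclusions hold under FD asymptotics, with
an extra factor $\log n$ in the upper bound for the scale
(Corollary~\ref{cor:both}).
\end{enumerate}

\section{Related Work}\label{sec:related}

\paragraph{Known locations.}
Increment-based estimation for fractional Brownian surfaces is developed in
\citet{CW00}, \citet{ZS02} and \citet{KS25}, and \citet{LSW21} treat Mat\'ern fields
on irregular designs. \citet{SW26} and \citet{Cas26} establish FD likelihood theory
and efficiency with unknown smoothness. Additive noise slows the rate
\citep{GH07,Cas26}. All of these procedures need the position of each value. The
passage from ID to FD in Section~\ref{sec:FD} is that of \citet{KS25}.

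\paragraph{Uncertain locations and shuffled data.}
\citet{CK03} develop spatial methodology under location error. Recovery thresholds
for shuffled linear regression are studied by \citet{LWX24}, and \citet{BCD26}
consider unlinked regression with a latent spatial process. \citet{HN24} bound the
divergence between a shuffled sample of independent observations and an i.i.d.\
sample. Our observations are strongly dependent before shuffling, and the parameter
of interest is that dependence. We know of no earlier minimax result for covariance
parameters under shuffling.

\paragraph{Local times.}
That a rougher path has a smoother occupation density is a principle of
\citet{Ber69}; see \citet{Pit78} and \citet{GH80}. Our estimator is a statistical
use of that principle, and its variance is computed by the local nondeterminism
method of those papers. The closest precedent for our upper bound is the central
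limit theorem of \citet{CLMR10} for the squared spatial increments of Brownian local
time. Their relative error $h^{1/2}$, at height resolution $h=n^{-1/2}$, is the
one-dimensional Brownian counterpart of $n^{-\phi_2/2}$. These works do not bound
the information in the whole occupation measure.

\paragraph{Normal approximation.}
The lower bound borrows several devices. These are a finite-range decomposition of
the covariance \citep{HS02}, the method of \citet{Ste72}, and the expansion over
successive shells of \citet{Tik80}. We also use a common mixture component to mask
a histogram, as in \citet{BBGN19}, and the inequality of \citet{Gla63} to pass from
$L^1$ bounds on derivatives to Fisher information; compare \citet{Bob22}.

\section{Methodology: The Periodogram of the Heights and a Moment Estimator}
\label{sec:method}

\paragraph{Sampling.}
Write $H=\phi_2$. Let $X$ be a Gaussian field on $\Lambda_n=\{0,\dots,n-1\}^2$ with
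centered increments and
\[
 \tfrac12\E(X_{t+h}-X_t)^2=\gamma(h)=\tau\|h\|^{2H},\qquad \theta=(\tau,H).
\]
Under \eqref{eq:model} with unit spacing, $\tau=\phi_1|\Gamma(-H)|$. Let $D$ divide
$n$, and partition $\Lambda_n$ into $D\times D$ cells $Q$. We observe the sorted
values $\{X_t:t\in Q\}$ for each $Q$. The model specifies only contrasts, so the
values are recorded up to one additive constant common to all cells. Let
$P_\theta^{n,D}$ be the law of these data. Fix $0<H_-<H_+<1$.

\paragraph{The periodogram of the heights.}
The function
\[
 I(\omega)=\frac1N\sum_Q\Bigl|\sum_{t\in Q}e^{\mathrm i\omega X_t}\Bigr|^2
\]
is observable, and its expectation is
\[
 \bar I_{\theta,D}(\omega)=\sum_{h\in\Z^2}\Bigl(1-\frac{|h_1|}D\Bigr)_+
 \Bigl(1-\frac{|h_2|}D\Bigr)_+e^{-\omega^2\gamma(h)} .
\]
We allow $D=\infty$ in this formula. Choose $0<\tau_-<\tau_+$ such that, for
$D\ge4$, $H\in[H_-,H_+]$ and $\omega\in[1,2]$,
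\begin{equation}\label{eq:taupm}
 \bar I_{\theta,D}(\omega)\ge3\ \text{ if }\tau\le4\tau_-,\qquad
 \bar I_{\theta,D}(\omega)\le\tfrac32\ \text{ if }\tau\ge\tau_+ .
\end{equation}
Put $\Theta_0=[\tau_-,\tau_+]\times[H_-,H_+]$.

\paragraph{Long-range terms.}
The slowly varying tilt of the surface produces fluctuations in $I$ that can exceed
$N_*^{-1/2}$. To the accuracy we need, they lie in a finite-dimensional space. With
$p_*=\lceil1/(1-H_+)\rceil$, let $\mathcal N_\theta$ be the span of the functions
\[
 G_{p,\nu}(\omega)=\omega^{2p}\sum_{h\in\Z^2}|h_1|^{\nu_1}|h_2|^{\nu_2}
 e^{-\omega^2\gamma(h)},\qquad 1\le p\le p_*,\quad 2\le|\nu|\le6p_*+2,
\]
on $[1,2]$. Here $\nu$ is a multi-index.

\begin{lemma}[Variance of the smoothed periodogram]\label{lem:var}
Let $H\in[H_-,H_+]$ and $(\log n)^{1/H_-}\le D\le n$. Let $T_w=\int_1^2wI$, where
$|w|\le1$. There are constants $c,C>0$, depending only on $\Theta_0$, such that
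\begin{enumerate}
\item[(a)] $\Var T_w\le Cn^{-c}$ whenever $\tau\ge\tau_-$;
\item[(b)] $\Var T_w\le C/N_*$ whenever $\theta\in\Theta_0$ and $\int_1^2wG=0$ for
all $G\in\mathcal N_\theta$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Identifiability]\label{lem:id}
Some subfamily $G_\theta$ of the $G_{p,\nu}$, with index set not depending on
$\theta$, is a basis of $\mathcal N_\theta$ for every $\theta$. The map
$\theta\mapsto\bar I_{\theta,\infty}|_{[1,2]}$ is injective. The functions
$\partial_\tau\bar I_{\theta,\infty}$ and $\partial_H\bar I_{\theta,\infty}$,
together with the members of $G_\theta$, are linearly independent.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:proofs}.

\paragraph{The estimator.}
First choose a unit of height. Let $\hat q$ be the largest integer $q$ with
$|q|\le2\log_2n$ and $\int_1^2I(2^q\omega)\,\dd\omega\ge2$, or $0$ if there is none.
Next, with the Hilbert norm $\|f\|_-^2=\int_1^2(\int_1^uf)^2\,\dd u$, minimize
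\begin{equation}\label{eq:contrast}
 \bigl\|I(2^{\hat q}\,\cdot)-\bar I_{\theta',D}-\beta\cdot G_{\theta'}\bigr\|_-
 \quad\text{over }\theta'\in\Theta_0,\ \|\beta\|\le1/\log n .
\end{equation}
If $\theta'=(\tau',H')$ belongs to a measurably chosen minimizer, set
$\hat\tau=4^{-\hat q}\tau'$ and $\hat H=H'$.

\section{Rates under increasing-domain asymptotics}\label{sec:ID}

\subsection{Upper bound}

\begin{theorem}[Rate of the moment estimator]\label{thm:upper}
Uniformly over $H\in[H_-,H_+]$, $\tau\in[n^{-2},n^2]$ and
$(\log n)^{1/H_-}\le D\le n$,
\[
 |\hat\tau/\tau-1|+|\hat H-H|=O_p\bigl(N_*^{-1/2}\bigr).
\]
\end{theorem}

\begin{proof}
The field $2^qX$ has parameter $(4^q\tau,H)$. By \eqref{eq:taupm},
Lemma~\ref{lem:var}(a) and a union bound over $O(\log n)$ values of $q$, we have
$4^{\hat q}\tau\in[\tau_-,\tau_+]$ with probability tending to one. Only boundedly
many $q$ satisfy $4^q\tau\in[\tau_-,\tau_+]$. It therefore suffices to treat
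$\theta\in\Theta_0$, with $\hat q$ replaced by $0$.

Write $I-\bar I_{\theta,D}=\beta^*\cdot G_\theta+R$, with $R$ orthogonal to
$\mathcal N_\theta$ for $\|\cdot\|_-$. For each $u$ we have
$\int_1^uR=\int w_u(I-\bar I_{\theta,D})$, where $w_u$ is deterministic, uniformly
bounded, and annihilates $\mathcal N_\theta$. Lemma~\ref{lem:var} gives
$\E\|R\|_-^2\le C/N_*$ and $\E\|\beta^*\|^2\le Cn^{-c}$. Thus $(\theta,\beta^*)$ is
feasible in \eqref{eq:contrast} with probability tending to one. Put
$\Phi_D(\theta,\beta)=\bar I_{\theta,D}+\beta\cdot G_\theta$. On that event the
minimizer satisfies
\[
 \|\Phi_D(\hat\theta,\hat\beta)-\Phi_D(\theta,\beta^*)\|_-\le2\|R\|_- .
\]
It remains to see that the difference quotients of $\Phi_D$ on the feasible set are
bounded below for large $n$. Otherwise they tend to zero along pairs converging to
some $(\theta_1,0)$ and $(\theta_2,0)$. Now $\Phi_D\to\Phi_\infty$ in $C^1$. So the
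injectivity in Lemma~\ref{lem:id} forces $\theta_1=\theta_2$, and the derivative of
$\Phi_\infty$ at $(\theta_1,0)$ annihilates a unit vector. This contradicts the last
assertion of that lemma.
\end{proof}

\begin{remark*}[Small cells]
If $D<(\log n)^{1/H_-}$, merge cells until the condition holds and discard the
incomplete cells at the edge. This loses at most a power of $\log n$.
\end{remark*}

\subsection{Lower bound}

\begin{theorem}[Information in the histograms]\label{thm:lower}
Let $\Theta\subset(0,\infty)\times(0,1)$ be a compact rectangle and let
$\epsilon>0$. For all large $n$, all $D$ dividing $n$ and all
$\theta,\theta'\in\Theta$,
\[
 \TV\bigl(P_\theta^{n,D},P_{\theta'}^{n,D}\bigr)\le
 n^{\epsilon}\sqrt{N_*}\,\|\theta-\theta'\|+n^{-1},
\]
where $N_*$ is evaluated at $\theta$.
\end{theorem}

The proof occupies Section~\ref{sec:lower}.

\section{From increasing to fixed domain}\label{sec:FD}

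Under FD asymptotics the sites are $t/n$ for $t\in\Lambda_n$. By self-similarity
this is the model of Section~\ref{sec:method} with
$\tau=\phi_1|\Gamma(-\phi_2)|n^{-2\phi_2}$. In either regime, let
$(\hat\phi_1,\hat\phi_2)$ be the parameter that corresponds to $(\hat\tau,\hat H)$.

\begin{corollary}[Minimax rates in both regimes]\label{cor:both}
\leavevmode
\begin{enumerate}
\item[(a)] Let $D\ge(\log n)^{1/H_-}$. Uniformly on compact subsets of
$(0,\infty)\times[H_-,H_+]$, we have $\hat\phi_2-\phi_2=O_p(N_*^{-1/2})$ in both
regimes. The error $\hat\phi_1-\phi_1$ is $O_p(N_*^{-1/2})$ under ID and
$O_p(N_*^{-1/2}\log n)$ under FD.
\item[(b)] Fix $\phi\in(0,\infty)\times(0,1)$, $l\in\{1,2\}$ and $\epsilon>0$. Put
$\varrho_n=n^{-\epsilon}N_*^{-1/2}$, and let $\phi^{(n)}$ be $\phi$ with its $l$th
coordinate increased by $2\varrho_n$. In both regimes, for any sequence $D=D_n$ and
any estimators $\tilde\phi_l$,
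\[
 \liminf_{n\to\infty}\ \max_{\phi'\in\{\phi,\phi^{(n)}\}}
 \PP_{\phi'}\bigl(|\tilde\phi_l-\phi'_l|\ge\varrho_n\bigr)\ge\tfrac12 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:upper}, since under FD
$\log\phi_1=\log\tau+2H\log n-\log|\Gamma(-H)|$. For (b) under FD, multiply the data
by $n^{\phi_2}$. In either regime the two hypotheses then correspond to points of a
fixed compact rectangle at distance $O(\varrho_n\log n)$. By Theorem~\ref{thm:lower}
with $\epsilon/2$, their total variation distance tends to zero.
\end{proof}

\section{Information in the histograms}\label{sec:lower}

An infinitesimal change of $\theta$ displaces every height, and Gaussian integration
by parts converts the displacement into a score. We must show that little of this
score is visible in the histograms. We treat one spatial scale $L$ at a time. First
we add a displacement that has a small score and cancels the effect on the mean
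histogram. What remains splits into about $N_*/L^H$ nearly independent groups, one
for each cell and each window of heights of length $L^H$. We then show that a group
carries information at most about $L^H$, as if it perturbed only the covariance of a
Gaussian vector with $L^H$ coordinates.

\paragraph{Notation.}
In this section $H_-$ is the least value of $H$ on $\Theta$. Fix a large integer $J$
and put
\[
 \lambda=n^{1/J},\qquad \ell_i=\lambda^i,\qquad s_i=\ell_i^H .
\]
\emph{An exponent $C$ in $\lambda^C$ depends on $\Theta$ only, never on $J$.} Other
constants, a large integer $r$, and the threshold for $n$ may depend on $J$.

A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$, in every $L^q$
if it is random. An event is \emph{overwhelming} if its complement has negligible
probability. We write $Z\prec b$ if $\|Z\|_q=O(n^\epsilon b)$ for all $q$ and all
$\epsilon>0$. These notions survive maxima over polynomially many variables. By
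Markov's inequality they also survive conditioning, outside an event of negligible
probability. All variables below have polynomially bounded moments, so such events
may be discarded.

\subsection{Decomposition into scales}

Let $\psi\ge0$ be smooth and radial, supported in the disc of radius $1/2$, with
$\int\psi^2=1$. By scaling, for a smooth positive function $A_\theta$,
\[
 \gamma(h)=A_\theta\int_0^\infty\{1-(\psi*\psi)(h/u)\}\,u^{2H-1}\,\dd u .
\]
With $\mathcal W$ a white noise on $\R^2\times(1,\infty)$, define
\[
 \xi^i_x=\sqrt{A_\theta}\iint_{\ell_{i-1}<u\le\ell_i}u^{H-3/2}\,
 \psi\Bigl(\frac{x-y}u\Bigr)\mathcal W(\dd y,\dd u),\qquad 1\le i\le J .
\]
Define $\xi^{J+1}$ in the same way over $u>n$, subtracting $\psi(-y/u)$ from the
kernel. On the lattice, the range $u\le1$ contributes independent variables of
variance $A_\theta/(2H)$. Write this variance as $v_0+2\varsigma^2$, where the
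constant $\varsigma>0$ is so small that $v_0\ge\varsigma^2$ on $\Theta$. Let $\xi^0$
be $\sqrt{v_0}$ times a standard white noise on $\Z^2$, and put
$X^i=\sum_{i'\ge i}\xi^{i'}$. We may take $X$ to be $X^0$ plus independent
$N(0,2\varsigma^2)$ errors.

For $i\le J$, the covariance $C_i$ of $\xi^i$ is nonnegative and vanishes beyond
distance $\ell_i$. It satisfies $v_i=C_i(0)\asymp s_i^2$ and
$\sum_hC_i(h)\asymp\ell_i^2s_i^2$. Let $p_i$ be the $N(0,v_i)$ density. A dot denotes
the derivative in $\theta$ along a unit vector. Gaussian moment bounds and Sobolev
embedding give, for $1\le i\le J+1$ and suprema over $\|x\|\le4n$,
\begin{equation}\label{eq:sup}
 \sup|\xi^i|+\sup|\dot\xi^i|\prec s_i,\qquad
 \sup|\partial^\nu X^i|+\sup|\partial^\nu\dot\xi^i|\prec\ell_{i-1}^{H-|\nu|}
 \quad(|\nu|\ge1).
\end{equation}

\paragraph{Reduction to counts.}
Let $\delta=1/\log n$. Given $X^0$, draw independent $Y_t\in\delta\Z$ with
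probabilities proportional to $\exp\{-(y-X^0_t)^2/2\varsigma^2\}$, and set
\[
 W_Q(y)=\#\{t\in Q:Y_t>y\},\qquad W=(W_Q(y))_{Q,\;y\in\delta\Z}.
\]
By Poisson summation, $Y_t$ plus an independent $N(0,\varsigma^2)$ error has
conditional density $1+O(e^{-c/\delta^2})$ times that of $N(X^0_t,2\varsigma^2)$.
Hence the data can be simulated from $W$, without knowing $\theta$, up to a
negligible error in total variation.

By \emph{noise} we mean $\mathcal W$, $\xi^0$, and the independent uniform variables
used to draw the $Y_t$. Noise located in disjoint planar sets is independent. Let
$\cF_i$ be generated by the Gaussian noise of index $i$ and above.

\begin{proposition}[One scale]\label{prop:scale}
Let $|\Psi|\le1$ and $F(x)=\E[\Psi(W)\mid X^0=x]$ for $x\in\R^{\Lambda_n}$. For
$0\le j\le J+1$,
\[
 |\E\langle\dot\xi^j,\nabla F(X^0)\rangle|\le\lambda^C\sqrt{N_*}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
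The function $F$ is smooth, has bounded gradient, and does not depend on $\theta$.
So the derivative of $\E\Psi(W)$ is $\sum_j\E\langle\dot\xi^j,\nabla F\rangle$.
Integrate along the segment from $\theta$ to $\theta'$. We may assume that its length
is at most $n^{-\epsilon}$, and then $N_*$ changes along it by a factor $1+o(1)$.
Finally choose $J>2C/\epsilon$.
\end{proof}

Call a random function $u$ on $\R^2$ \emph{$i$-regular of size $b$} if it is
$\cF_i$-measurable, is supported in $\|x\|\le4n$, and satisfies
$\sup|\partial^\nu u|\prec b\,\ell_{i-1}^{-|\nu|}$ for all $\nu$.

\begin{lemma}[Scores of displacements]\label{lem:score}
For $1\le i\le J+1$ there is a centered Gaussian field $\eta^i$ on $\Z^2$, of bounded
variance and independent of $\cF_i$, with the following properties. Each $\eta^i_t$
depends only on noise within $\ell_{i-1}$ of $t$. If $u$ is $i$-regular of size at
most $n^2$, then $\sS_i(u)=\sum_tu_t\eta_t^i$ satisfies
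\begin{gather}
 \E[F(X^0)\sS_i(u)\mid\cF_i]=\E[\langle u,\nabla F(X^0)\rangle\mid\cF_i],
 \label{eq:ibp}\\
 \Var(\sS_i(u)\mid\cF_i)\le\lambda^C(\ell_is_i)^{-2}\sum_tu_t^2+O_\prec(n^{-1}),
 \label{eq:cost}
\end{gather}
for every smooth $F$ with bounded gradient.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

For an $\cF_1$-measurable weight $\chi$, put
$\sS_0(\chi\dot\xi^0)=(\dot v_0/2v_0)\sum_t\chi_t\{(\xi^0_t)^2/v_0-1\}$. This
satisfies \eqref{eq:ibp} conditionally on $\cF_1$.

Let $i_*$ be the largest index with $\ell_{i_*}\le D$, and let
$k_0=\lceil3/H_-\rceil$. Take a cutoff $\chi$ that equals $1$ on $\Lambda_n$ and is
smooth at scale $n$. Then $\E\,\sS_j(\chi\dot\xi^j)^2\le\lambda^C(n/\ell_j)^2$, which
proves Proposition~\ref{prop:scale} for $j\ge i_*-k_0$. From now on,
\[
 j<i_*-k_0,\qquad k=j+1,\qquad L=\ell_k,\qquad s=s_k,\qquad
 \varkappa=\Cov(\dot\xi^j_t,\xi^j_t)\prec s_j^2 .
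\]

\subsection{Cancelling the change in the mean histogram}

For $k\le i\le i_*$, choose a cutoff $0\le e^i_Q\le1$ that is smooth at scale
$\ell_{i-1}$ and supported in the square of side $D$ around $Q$. Let it equal $1$ at
distance $\ell_{i-1}$ or more from the boundary of that square. Start from
$V^{i_*+1}=0$. For $i=i_*,\dots,k$ and $\cF_{i+1}$-measurable weights
$0\le\chi\le1$, define
\begin{gather*}
 d^i_t(y)=V^{i+1}_tp_i(y-X^{i+1}_t)-\varkappa\,p_i'(y-X^{i+1}_t),\qquad
 \rho^i_Q(y)=\sum_{t\in Q}e_Q^i(t)\,p_i(y-X^{i+1}_t),\\
 \cK_i[\chi]_x=-\sum_Qe^i_Q(x)\,
 \frac{\sum_{t\in Q}\chi_t\,d^i_t(X^i_x)}{\rho^i_Q(X^i_x)},\qquad
 V^i=V^{i+1}+\cK_i[1].
\end{gather*}
Given $\cF_{i+1}$, the variable $X^i_t$ has density $p_i(\cdot-X^{i+1}_t)$. Hence,
for every cell $Q$ and every bounded $\varphi$ with bounded derivative,
\begin{equation}\label{eq:flux}
 \E\Bigl[\sum_{t\in Q}\bigl\{(\chi_tV_t^{i+1}+\cK_i[\chi]_t)\,\varphi(X^i_t)
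 +\varkappa\chi_t\varphi'(X^i_t)\bigr\}\Bigm|\cF_{i+1}\Bigr]=0 .
\end{equation}
Each correction therefore has to remove only the fluctuation left by the previous
one. This is why its score is small.

\begin{lemma}[Cost of the corrections]\label{lem:corr}
For $k\le i\le i_*$, the function $\cK_i[\chi]$ is $i$-regular of size $s_j$,
uniformly in $\chi$. Moreover $\E\,\sS_i(\cK_i[1])^2\le\lambda^CN_*$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

By \eqref{eq:ibp}, $|\E\langle V^k,\nabla F\rangle|\le\lambda^C\sqrt{N_*}$. It
remains to bound $\E\langle\dot\xi^j+V^k,\nabla F\rangle$.

\subsection{Splitting into groups}

Condition on $\cF_{k+1}$ and write $m=X^{k+1}$, so that $\|\nabla m\|\prec s/L$. Each
$Y_t$ now depends only on noise within $L/2$ of $t$. For a planar set $\cR$, let
$\cG(\cR)$ be generated by $W$ and the noise outside $\cR$. We will use the following
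fact twice.
\begin{equation}\label{eq:local}
 \parbox{0.84\textwidth}{If $S$ depends only on noise in $\cR$, then
 $\E[S\mid\cG(\cR)]$ depends only on noise within distance $L$ of $\cR$.}
\end{equation}
Indeed, in the definition of $\cG(\cR)$ we may replace $W$ by the counts over sites
within $L/2$ of $\cR$. The noise farther than $L$ from $\cR$ is then independent of
everything else involved.

Let $(\chi_B)_{B\in L\Z^2}$ be a partition of unity that is smooth at scale $L$, with
$\chi_B$ supported in $B+[-L,L]^2$. Call $B$ a \emph{block} if this square meets
$\Lambda_n$, and assign it to one cell that it meets. A \emph{group} $g=(Q_0,\alpha)$,
with $\alpha\in s\Z$, consists of the blocks assigned to $Q_0$ that have
$m_B\in[\alpha,\alpha+s)$. The oscillation of $m$ near a cell is $\prec D^H$, so
there are at most $\lambda N_*/s$ nonempty groups. Put
\[
 \chi^g=\sum_{B\in g}\chi_B,\qquad
 U^g=\chi^g(\dot\xi^j+V^{k+1})+\cK_k[\chi^g].
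\]
Then $\sum_gU^g=\dot\xi^j+V^k$ on $\Lambda_n$. For fixed $g$ and each block $B$, let
\[
 S_B=\sS_j(\chi_B\chi^g\dot\xi^j)+\sS_k\bigl(\chi_B\{\chi^gV^{k+1}+\cK_k[\chi^g]\}\bigr).
\]
By Lemmas~\ref{lem:score} and~\ref{lem:corr}, $S_B$ is centered, depends only on
noise within $3L$ of $B$, and satisfies $S_B\prec\lambda^C$. Gaussian integration by
parts gives
$\E[\dot\xi^j_t\varphi(X^0_t)\mid\cF_k]=\varkappa\,\E[\varphi'(X^0_t)\mid\cF_k]$. So
\eqref{eq:ibp} and \eqref{eq:flux} yield
\begin{equation}\label{eq:uncorr}
 \sum_B\E[S_BW_Q(y)]=0\qquad\text{for all }Q,\ y .
\end{equation}

Let $\mathcal B$ be the set of blocks with $|m_B-\alpha|\le\lambda s$ that meet the
$3\times3$ array of cells around $Q_0$. Blocks that do not meet this array have
$S_B=0$. If $|m_B-\alpha|>\lambda s$, then $\chi_B\chi^g=0$. On the support of such a
$\chi_B$, with overwhelming probability, the numerators in $\cK_k[\chi^g]$ are at
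most $e^{-c\lambda^2}$ and the denominators are at least $e^{-\lambda}$. Thus $S_B$ is
negligible for $B\notin\mathcal B$, and we drop these terms. After truncating and
recentering, we may also assume that $|S_B|\le\lambda^{C_1}/2$. All identities,
including \eqref{eq:uncorr}, remain true up to negligible errors.

Let $\mathcal Q$ be the $5\times5$ array of cells around $Q_0$, truncated at the edge
of the grid. Say that $B$ is \emph{near} $Q$ if their distance is at most
$L\sqrt{\log n}$. The \emph{ball} of $B$ is the disc of radius $L\log n$ about it. Let
$\cR_g$ be the union of the balls of the blocks that are near a cell of $\mathcal Q$
and have $|m_B-\alpha|\le\lambda^2s$.

\begin{proposition}[One group]\label{prop:group}
The variable $Z_g=\E[\sum_{B\in\mathcal B}S_B\mid\cG(\cR_g)]$ satisfies
$\E Z_g^2\le\lambda^Cs$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:scale}]
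Up to a negligible error,
$\E\langle\dot\xi^j+V^k,\nabla F\rangle=\E[\Psi(W)\sum_gZ_g]$. The sets $\cR_g$ and
$\cR_{g'}$ are more than $2L$ apart unless their central cells are within a bounded
number of cells of each other and $|\alpha-\alpha'|\le3\lambda^2s$. By
\eqref{eq:local}, each centered variable $Z_g$ is therefore uncorrelated with all but
$O(\lambda^2)$ of the others. Hence
$\E(\sum_gZ_g)^2\le\lambda^C(N_*/s)\,s$.
\end{proof}

\subsection{Sources and reservoirs}

Fix a group. For $Q\in\mathcal Q$, let $M_Q$ be the number of blocks near $Q$ with
$|m_B-\alpha|\le\lambda s$, and put
\[
 M_{Q,i}=M_Q(L/\ell_i)^{2-H}.
\]
Call $Q$ \emph{rich} if $M_Q\ge\lambda^{C_0}s$, where $C_0$ is a large constant. The
exponents in Lemmas~\ref{lem:res}, \ref{lem:fluct} and~\ref{lem:gauss} do not depend
on $C_0$. Call $B\in\mathcal B$ \emph{retained} if all cells near it are rich. At
most $25\lambda^{C_0}s$ blocks of $\mathcal B$ are not retained. By finite-range
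dependence, the sum of their $S_B$ has variance at most $\lambda^Cs$.

We keep the perturbation on a sparse random set of blocks, and use other blocks to
mask it. Give the points of $L\Z^2$ independent uniform marks. Call a block
\emph{active} if its mark exceeds all others within distance $\lambda L$. Give each
active block an independent uniform \emph{color} $\col\in\{1,2,3\}$ and an
independent uniform \emph{role}. The role is either ``source'' or a pair $(Q,i)$ with
$Q\in\mathcal Q$ and $0\le i<k$.

The \emph{sources} are the retained active blocks with the first role; call their
set $\mathcal A$. A \emph{reservoir} is a ball of $\cR_g$ whose block has a role
$(Q,i)$. Every retained block is a source with the same probability, which is at
least $\lambda^{-3}$. By Jensen's inequality, Proposition~\ref{prop:group} follows
once we show that, on average over these labels,
\begin{equation}\label{eq:goal}
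 \E\Bigl(\E\Bigl[\sum_{B\in\mathcal A}S_B\Bigm|\cG(\cR_g)\Bigr]\Bigr)^2\le\lambda^Cs .
\end{equation}

\begin{lemma}[Reservoirs cover all nearby heights]\label{lem:res}
The following holds with overwhelming probability. Let $Q$ be rich, let $\col$ be a
color, and let $0\le i<k$. For each $a\in(s_i/\lambda)\Z$ with
$|a-\alpha|\le\lambda^2s/2$, there are at least $\lambda^{-C}M_{Q,i}$ sites $t\in Q$,
called \emph{units}, with $X^{i+1}_t\in[a,a+s_i/\lambda)$. Each unit is at distance at
least $L$ from $\Z^2\setminus Q$. It lies within $2L\sqrt{\log n}$ of the center of a
reservoir with color $\col$ and role $(Q,i)$. For fixed $Q$, $\col$ and $i$, the units
for all $a$ together are $\lambda\ell_i$-separated.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

In each reservoir with role $(Q,i)$, we now also condition on the noise of index
greater than $i$. This fixes the units, and it can only increase the left side of
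\eqref{eq:goal}. For $|z|\le z_0=\lambda^{-C_1}s^{-1/2}$, define the tilted law
\[
 \dd\PP_z=\prod_{B\in\mathcal A}(1+zS_B)\,\dd\PP .
\]
The tilt changes only the noise within $3L$ of each source. It does so independently
for different sources, and by a density between $1/2$ and $3/2$.

\subsection{A Gaussian component of the histogram}

Fix a rich cell $Q$ and abbreviate $M_i=M_{Q,i}$. Consider the nested intervals
\[
 \cI_i=\{y:|y-\alpha|\le(k+1-i)\lambda s\},\qquad 0\le i\le k .
\]
For $T\subset Q$, let $W_T^\circ=(\#\{t\in T:Y_t>y\})_{y\in\cI_0\cap\delta\Z}$. For a
vector $\vartheta$ with the same index set, we have
$\langle\vartheta,W^\circ_T\rangle=\sum_{t\in T}f(Y_t)$, where
$f(x)=\sum_y\vartheta_y1\{x>y\}$. Put $f_i(x)=\E[f(Y_t)\mid X^i_t=x]$, computed under
the original law, so that $f_{i+1}=p_i*f_i$. Define quadratic forms and their dual
norms by
\begin{gather*}
 \cE_0(\vartheta)=M_0\|\vartheta\|^2,\qquad
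 \cE_i(\vartheta)=\cE_{i-1}(\vartheta)+M_i\ell_i^4s_i\int_{\cI_i}(f_{i+1}')^2,\\
 |x|_i=\sup\{\langle\vartheta,x\rangle:\cE_i(\vartheta)\le1\}.
\end{gather*}
Roughly, $\cE_i$ is the covariance that scales up to $\ell_i$ contribute to
$W_Q^\circ$.

\begin{lemma}[Local fluctuations]\label{lem:fluct}
Let $1\le i\le k$, and let $T\subset Q$ have diameter $O(\ell_i)$. Fix the values
$X_t^{i+1}$, $t\in T$, within $\lambda s/2$ of $\cI_i$, and let the finer noise have
its original law. Then $\mu=W^\circ_T-\E W_T^\circ$ satisfies
\[
 \Var\langle\vartheta,\mu\rangle\le\lambda^C\cE_{i-1}(\vartheta)/M_i,\qquad
 |\mu|_{i-1}\prec\lambda^C\sqrt{s_i/M_i}.
\]
\end{lemma}

\begin{lemma}[Expansion over shells]\label{lem:shell}
Let $S$ be a random variable, let $\mu_1,\dots,\mu_r,R$ be random vectors in a
Euclidean space, and let $O$ be a random element. Suppose that $S$ and the $\mu_l$
are centered, and that
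\[
 \|S\|_4\le2,\qquad \Cov\mu_l\le\sigma^2\Id,\qquad
 \bigl\|\,\|\mu_l\|\,\bigr\|_{4r}\le\varepsilon\le1 .
\]
Suppose also that $(S,\mu_1,\dots,\mu_{l-1})$ is independent of
$(\mu_{l+1},\dots,\mu_r,R,O)$ for $1\le l\le r$. Put $\Xi=R+\sum_l\mu_l$ and
$\bar g(x,o)=\E g(x+\sG,o)$, where $|g|\le1$ and $\sG$ is standard Gaussian. Then
\[
 \bigl|\E[S\bar g(\Xi,O)]-\langle\E S\mu_1,\E\nabla\bar g(\Xi,O)\rangle\bigr|
 \le C_r(\sigma\varepsilon+\varepsilon^r),
\]
with $C_r$ independent of the dimension.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:proofs}. We apply them together as
follows. Given a center $x$ and an index $i$, let $\mu_l$ be the centered contribution
of the \emph{shell} of sites with $4(l-1)\ell_i\le\|t-x\|<4l\ell_i$. Suppose that the
smoothing Gaussian has covariance at least $\lambda^{-C}\cE_{i-1}$, and standardize it.
Then we may take $\sigma=\lambda^CM_i^{-1/2}$ and
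$\varepsilon=\lambda^C\sqrt{s_i/M_i}$. For $C_0$ large, $\varepsilon\le1/\lambda$. For
$r$ large, the error in Lemma~\ref{lem:shell} is therefore at most
\begin{equation}\label{eq:err}
 \lambda^C\sqrt{s_i}/M_i .
\end{equation}
With overwhelming probability the heights of all shell sites lie in $\cI_0$, so these
sites contribute constants to $W_Q(y)$ for $y\notin\cI_0$. Substituting the constants
costs a negligible error and allows us to include those coordinates in $O$.

\begin{lemma}[Gaussian component]\label{lem:gauss}
Fix a color $\col$ and a rich cell $Q$, and work under $\PP_z$. Let $O_Q$ consist of
all coordinates of $W$ other than $W_Q^\circ$, together with all noise outside the
reservoirs of color $\col$ and roles $(Q,\cdot)$. Let $\mathsf U_Q$ have independent
coordinates, uniform on $(-\frac12,\frac12)$.

There are a function $\Xi_Q$ of the noise in those reservoirs and of auxiliary
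randomness, and a centered Gaussian vector $\sG_Q$ independent of everything else,
such that $\Cov\sG_Q\ge\lambda^{-C}\cE_{k-1}$ and
\[
 \TV\bigl((W_Q^\circ+\mathsf U_Q,O_Q),\ (W_Q^\circ+\Xi_Q+\sG_Q,O_Q)\bigr)
 \le\lambda^C\sqrt{s/M_Q}.
\]
\end{lemma}

\begin{proof}
We build the Gaussian in stages $i=0,\dots,k-1$. After stage $i$ its covariance is at
least $\lambda^{-C}\cE_i$, and it supplies the smoothing for the next stage.

\emph{Stage $0$.} For $y\in\cI_0\cap\delta\Z$, take the units of index $0$ whose window
contains $y$. Their $Y_t$ are independent of each other and of all other heights, and
each gives mass at least $c\delta$ to both $y$ and $y+\delta$. So each is, with
probability $2c\delta$, a fair coin on $\{y,y+\delta\}$. Such a coin affects only
$W_Q(y)$. With overwhelming probability there are
$n_0=\lfloor\lambda^{-C}M_0\rfloor$ coins for every $y$. Condition on everything else
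and apply Theorem~\ref{thm:binom} to each coordinate. This produces an independent
Gaussian with covariance $(n_0/4)\Id$. The total error is at most
$\lambda^Cs/\sqrt{M_0}\le\lambda^C\sqrt{s/M_Q}$, since $s\le L^{2-H}$.

\emph{Stage $i\ge1$: one direction.} Let $\Xi+\sG$ be the current approximation to
$W^\circ_Q+\mathsf U_Q$. For $a\in\cI_i\cap(s_i/\lambda)\Z$, take
$n_i=\lfloor\lambda^{-C}M_i\rfloor$ of its units $t_b$. With $\eta$ an auxiliary
standard normal variable, put
\[
 Z_b=\xi^{i-1}_{t_b}/\sqrt{v_{i-1}},\qquad \bar Z=n_i^{-1/2}\sum_bZ_b,\qquad
 \zeta=\bar Z+\eta,\qquad h_a=\E[\bar ZW_Q^\circ].
\]
Apply Lemma~\ref{lem:shell} with $S=Z_b$ and shells about $t_b$, to the vector
$(\Xi,\bar Z)$ smoothed by $(\sG,\eta)$. Here $\mu_1$ receives the extra coordinate
$Z_b/\sqrt{n_i}$. The independence hypothesis holds because the remaining noise
acting on the shells has range $\ell_i$, while all other units, including those used
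earlier, are far outside the shells. Multiply \eqref{eq:err} by $n_i^{-1/2}$, sum over
$b$, and add the identity $\E[\eta g]=\E\partial_\zeta g$. For bounded $g$ with bounded
derivatives, evaluated at $(\Xi+\sG,\zeta,O_Q)$, this gives
\[
 \bigl|\E[\zeta g-\langle h_a,\nabla_xg\rangle-2\partial_\zeta g]\bigr|
 \le\lambda^C\sqrt{s_i/M_i}\,\|g\|_\infty .
\]
Take $g(x,\zeta,o)=\tilde g(x-h_a\zeta/2,\zeta,o)$ and put $\Xi'=\Xi-h_a\zeta/2$. The
left side becomes $|\E[\zeta\tilde g-2\partial_\zeta\tilde g]|$, evaluated at
$(\Xi'+\sG,\zeta,O_Q)$. Now let $\tilde g$ solve Stein's equation in its second
argument (Theorem~\ref{thm:stein}). It follows that $\zeta$ may be replaced in this
triple by an independent $\zeta'\sim N(0,2)$, at a cost $\lambda^C\sqrt{s_i/M_i}$ in
total variation. Thus we may replace $\Xi$ by $\Xi'$ and $\sG$ by $\sG+h_a\zeta'/2$.

Do this for each of the at most $\lambda^3s/s_i$ values of $a$. The total cost is
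\[
 \lambda^C\frac s{s_i}\sqrt{\frac{s_i}{M_i}}
 =\lambda^C\sqrt{\frac s{M_Q}}\Bigl(\frac L{\ell_i}\Bigr)^{H-1}
 \le\lambda^C\sqrt{\frac s{M_Q}} .
\]

\emph{Stage $i\ge1$: the covariance gained.} The gain is
$\frac12\sum_ah_ah_a^\top$. Gaussian integration by parts gives
\[
 \langle\vartheta,h_a\rangle=(n_iv_{i-1})^{-1/2}\sum_b\sum_{t\in Q}
 C_{i-1}(t-t_b)\,f'_{i+1}(X_t^{i+1})=w_a\int f'_{i+1}\,\dd\pi_a .
\]
Here $w_a^2\ge\lambda^{-C}M_i\ell_i^4s_i^2$. By \eqref{eq:sup}, the probability measure
$\pi_a$ is supported within $s_i\lambda^{-3/4}$ of $a$.

Cover $\cI_i$, with bounded overlap, by subintervals of length $s_i\lambda^{-1/2}$.
We have $f'_{i+1}=p_i*f_i'$ and $|f_i'|\le C\|\vartheta\|_1$. So on each subinterval,
$f'_{i+1}$ is within $C_r\lambda^{-r/2}\|\vartheta\|_1$ of a polynomial $\Pi$ of degree
less than $r$. Choose $a$ such that $\pi_a$ is supported in the subinterval and within
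$4s_i\lambda^{-3/4}$ of a maximum point of $|\Pi|$. Markov's polynomial inequality
gives $|\int\Pi\,\dd\pi_a|\ge\frac12\sup|\Pi|$. Summing over the subintervals,
\[
 \int_{\cI_i}(f'_{i+1})^2\le s_i\sum_a\Bigl(\int f'_{i+1}\,\dd\pi_a\Bigr)^2
 +C_r|\cI_i|\lambda^{-r}\|\vartheta\|_1^2 .
\]
For $r$ large this implies
$\cE_i-\cE_{i-1}\le\lambda^C\sum_a\langle\vartheta,h_a\rangle^2+\cE_0$. The exponent
here comes only from Lemma~\ref{lem:res} and the ratio $\ell_i/\ell_{i-1}$, so it
does not grow with $i$. Adding over the stages completes the induction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:group}}

We prove \eqref{eq:goal}. Put $\tilde S_B=S_B/(1+zS_B)$. Under $\PP_z$ these variables
are bounded, centered and independent for $B\in\mathcal A$. Let $\tilde S^{\col}$ be
their sum over the sources of color $\col$. Let $\cR^{\col}$ be the union of the balls
of $\cR_g$ that have color $\col$.

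\paragraph{Step 1: an $L^1$ bound.}
We claim that, with overwhelming probability over the labels and the conditioned
noise,
\begin{equation}\label{eq:L1}
 \E_z\bigl|\E_z[\tilde S^{\col}\mid\cG(\cR^{\col})]\bigr|\le\lambda^C\sqrt s
 \qquad\text{for all $\col$ and all $|z|\le z_0$.}
\end{equation}
For a rich cell $Q$, put $h_{B,Q}=\E[S_BW^\circ_Q]$. For a source this equals
$\E_z[\tilde S_BW_Q^\circ]$, and the conditioning in the reservoirs does not affect it.
It vanishes unless $B$ is near $Q$. By Lemma~\ref{lem:fluct} with $i=k$,
\begin{equation}\label{eq:hB}
 |h_{B,Q}|_{k-1}\le\lambda^CM_Q^{-1/2}.
\end{equation}
Let $h_Q$ be the sum of $h_{B,Q}$ over the sources of color $\col$. By
\eqref{eq:uncorr}, its mean over the labels comes only from the blocks that are not
retained, so that mean has norm at most $\lambda^CsM_Q^{-1/2}$. The labels have range of
dependence $2\lambda L$. By Theorem~\ref{thm:ineq}(a) and \eqref{eq:hB}, the deviation
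of $h_Q$ from its mean is $\prec\lambda^C$. Hence, with overwhelming probability,
\begin{equation}\label{eq:hQ}
 |h_Q|_{k-1}\le\lambda^C\sqrt s .
\end{equation}

Let $\Psi$ be $\cG(\cR^{\col})$-measurable with $|\Psi|\le1$. The counts are integers,
so we may regard $\Psi$ as a function of $W^\circ_Q+\mathsf U_Q$ in place of
$W_Q^\circ$. Order the rich cells so that $M_{Q_1}\ge M_{Q_2}\ge\cdots$. Let $\Psi_l$
be $\Psi$ after the replacement of Lemma~\ref{lem:gauss} has been made in
$Q_1,\dots,Q_l$. The \emph{rank} of a source is the largest index of a cell near it.
Let $\tilde S_l$ be the part of $\tilde S^{\col}$ that has rank $l$.

There are at most $M_{Q_l}$ sources of rank $l$, so
$\tilde S_l\prec\lambda^CM_{Q_l}^{1/2}$. Since $\tilde S_l$ is a function of each
$O_Q$, Lemma~\ref{lem:gauss} gives
\[
 \E_z[\tilde S_l\Psi]=\E_z[\tilde S_l\Psi_l]+O(\lambda^C\sqrt s).
\]
The shells about a source of rank $l$ meet only the cells $Q_1,\dots,Q_l$, and they are
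far from all reservoirs. The tilt changes the bounds of Lemma~\ref{lem:fluct} only by
a constant factor. Apply Lemma~\ref{lem:shell} to each such source, with $i=k$ and with
smoothing by $\sG_{Q_1},\dots,\sG_{Q_l}$. By \eqref{eq:err} the errors add up to
$\lambda^C\sqrt s$. Integrating the gradient term by parts,
\[
 \E_z[\tilde S_l\Psi_l]=\sum_{l'\le l}\E_z[\Gamma_{l,l'}\Psi_l]+O(\lambda^C\sqrt s),
 \qquad
 \Gamma_{l,l'}=\sum_{B}\bigl\langle(\Cov\sG_{Q_{l'}})^{-1}h_{B,Q_{l'}},
 \sG_{Q_{l'}}\bigr\rangle,
\]
where $B$ runs over the sources of color $\col$ and rank $l$. By \eqref{eq:hB},
$\Gamma_{l,l'}\prec\lambda^CM_{Q_l}^{1/2}$. So Lemma~\ref{lem:gauss} lets us undo the
replacements in $Q_{l'+1},\dots,Q_l$, changing $\Psi_l$ to $\Psi_{l'}$ at a further
cost $\lambda^C\sqrt s$. Finally, $\sum_{l\ge l'}\Gamma_{l,l'}$ is centered Gaussian with
standard deviation at most $\lambda^C|h_{Q_{l'}}|_{k-1}$. Now \eqref{eq:hQ} gives
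$|\E_z[\tilde S^{\col}\Psi]|\le\lambda^C\sqrt s$, which is \eqref{eq:L1}.

\paragraph{Step 2: from $L^1$ to $L^2$.}
Consider the likelihood ratio
\[
 \cL(z)=\E\Bigl[\prod_{B\in\mathcal A}(1+zS_B)\Bigm|\cG(\cR_g)\Bigr].
\]
It is nonnegative for $|z|\le z_0$, and $\cL(0)=1$. The left side of \eqref{eq:goal} is
$\E\cL'(0)^2$. For $q\in\{2,3\}$, averaging over the colors of the sources gives
\[
 \sum_{B_1,\dots,B_q\ \mathrm{distinct}}\tilde S_{B_1}\cdots\tilde S_{B_q}
 =3^q\,\E_{\mathrm{colors}}\prod_{\col\le q}\tilde S^{\col}.
\]
Let $\Psi$ be $\cG(\cR_g)$-measurable with $|\Psi|\le1$. In
$\E_z[\Psi\prod_{\col\le q}\tilde S^{\col}]$ we may replace each $\tilde S^{\col}$ in
turn by $\E_z[\tilde S^{\col}\mid\cG(\cR^{\col})]$. The reason is that the sets
$\cR^{\col}$ are more than $2L$ apart and \eqref{eq:local} holds for them under
$\PP_z$, so at each step the other factors are $\cG(\cR^{\col})$-measurable. For the same
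reason, the resulting $q$ factors are independent. By \eqref{eq:L1}, on average over
the labels,
\[
 \E|\cL^{(q)}(z)|\le\lambda^Cs^{q/2},\qquad q=2,3,\quad|z|\le z_0 .
\]
Therefore $\Omega=\sup_{|z|\le z_0}|\cL''(z)|$ has
$\E\Omega\le\lambda^C(s+z_0s^{3/2})\le\lambda^Cs$. Nonnegativity of $\cL$ implies
\[
 0\le1-u|\cL'(0)|+u^2\Omega/2\qquad(0\le u\le z_0).
\]
Taking $u=2/|\cL'(0)|$ when this is at most $z_0$, we obtain
$\cL'(0)^2\le4z_0^{-2}+2\Omega$. This proves \eqref{eq:goal}, and with it
Proposition~\ref{prop:group} and Theorem~\ref{thm:lower}. \qed

\section{Discussion}\label{sec:discussion}

Blurring locations to cells of side $D$ divides the effective sample size by
$D^{2-\phi_2}$, up to a factor $n^{o(1)}$. That divisor is the typical number of sites
on one contour level within a cell, so each contour level in each cell is worth about
one observation. With known locations the rate does not depend on the roughness,
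whereas with coarse locations rougher surfaces are harder. The lower bound also
applies to any masking scheme whose output depends on the locations only through
their cells. For $D=n$, the estimator is unaffected by any relabelling of the sites,
even an adversarial one.

The theorems determine the exponent of the minimax rate but not its exact order. We
expect the factor $n^\epsilon$ in Theorem~\ref{thm:lower} to be removable, but have not
proved this. We have not derived a limit distribution or studied finite-sample
behavior. The estimator uses the Gaussian power-law model, and the fact that the
unlabelled values fill a complete grid. The case $\phi_2\ge1$ is not covered.

\appendix

\section{Statements of external theorems}\label{app:external}

\begin{theorem}[Stein's equation; \citealp{CGS11}, Lemma~2.4, rescaled]\label{thm:stein}
Let $\zeta'\sim N(0,2)$ and let $\varphi$ be bounded and continuous. The function
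$g(x)=\frac12e^{x^2/4}\int_{-\infty}^x\{\varphi(y)-\E\varphi(\zeta')\}e^{-y^2/4}\,\dd y$
solves $2g'(x)-xg(x)=\varphi(x)-\E\varphi(\zeta')$, and
$\|g\|_\infty+\|g'\|_\infty\le C\|\varphi\|_\infty$.
\end{theorem}

\begin{theorem}[Binomial local limit theorem; see \citealp{Pet75}, Ch.~VII]
\label{thm:binom}
The sum of a $\mathrm{Binomial}(m,\frac12)$ variable and an independent uniform variable
on $(-\frac12,\frac12)$ is within $Cm^{-1/2}$ of $N(m/2,m/4)$ in total variation.
\end{theorem}

\begin{theorem}[Classical inequalities]\label{thm:ineq}
\leavevmode
\begin{enumerate}
\item[(a)] (Marcinkiewicz--Zygmund) For independent centered vectors $Z_l$ in a Hilbert
space and $q\ge2$, $\|\sum_lZ_l\|_{L^q}\le C_q(\sum_l\|Z_l\|_{L^q}^2)^{1/2}$.
\item[(b)] (Chernoff) If $S$ is a sum of independent variables in $[0,b]$, then
$\PP(S\le\E S/2)\le e^{-\E S/8b}$ and $\PP(S\ge2\E S+xb)\le e^{-x}$.
\item[(c)] (Poincar\'e) If $\xi\sim N(0,v)$, then $\Var f(\xi)\le v\,\E f'(\xi)^2$.
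\item[(d)] (Markov) A polynomial $\Pi$ of degree at most $r$ satisfies
$\sup|\Pi'|\le2r^2b^{-1}\sup|\Pi|$ on any interval of length $b$.
\end{enumerate}
\end{theorem}

\section{Additional Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Consider quadruples $(t,h,t',h')$ with $h,h'\ne0$, with $t+h$ in the cell of $t$, and with
$t'+h'$ in the cell of $t'$. Put $A=X_{t+h}-X_t$, $A'=X_{t'+h'}-X_{t'}$, $x=t-t'$ and
\[
 \rho=\Cov(A,A')=\gamma(x+h)+\gamma(x-h')-\gamma(x+h-h')-\gamma(x).
\]
Then $N^2\Var T_w$ is the sum over quadruples of $\iint w(\omega)w(\omega')\Upsilon$,
where
\[
 \Upsilon=\Cov(\cos\omega A,\cos\omega'A')
 =e^{-\omega^2\gamma(h)-\omega'^2\gamma(h')}\{\cosh(\omega\omega'\rho)-1\}.
\]
Call a quadruple \emph{far} if $\|x\|>A_0(\|h\|+\|h'\|)$, where $A_0$ is a large
constant, and \emph{close} otherwise.

\emph{Close quadruples.} We have
$0\le\Upsilon\le\max_\pm\exp\{-\frac12\Var(\omega A\pm\omega'A')\}$. Suppose that some
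of the four labelled points are at distance at least $\varrho$ from the others, and
that their coefficients add up to $b$. Then
\begin{equation}\label{eq:lnd}
 \Var(\omega A\pm\omega'A')\ge c\,b^2\varrho^{2H}.
\end{equation}
To see this, take $\varphi$ equal to $1$ at those points and $0$ at the others, smooth at
scale $\varrho$, with support of area $O(\varrho^2)$. It has
$\int|\hat\varphi(\kappa)|^2\|\kappa\|^{2+2H}\dd\kappa\le C\varrho^{-2H}$. The spectral
density of $X$ is a multiple of $\tau\|\kappa\|^{-2-2H}$, so the Cauchy--Schwarz
inequality gives \eqref{eq:lnd}.

Let $u$ be the largest of the four nearest-neighbor distances, and assume
$\|h\|\ge\|h'\|$. By \eqref{eq:lnd} the variance is at least $cu^{2H}$. If
$\|h\|\le10u$, the quadruple has diameter $O(u)$, and such terms add up to $O(N)$.
Otherwise $t$ and $t+h$ are each within $u$ of a different one of $t'$ and $t'+h'$.
Applying \eqref{eq:lnd} to one of these two pairs, the variance is at least
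$c\{u^{2H}+(\omega-\omega')^2\|h\|^{2H}\}$. Hence
$\iint\Upsilon\le Ce^{-cu^{2H}}\|h\|^{-H}$. Since $\|h\|\le2D$, these terms add up to
$O(ND^{2-H})=O(N^2/N_*)$.

\emph{Far quadruples.} Here $|\rho|\le C\tau\|h\|\|h'\|\|x\|^{2H-2}$. For $A_0$ large,
this gives $|\omega\omega'\rho|\le\frac12\{\omega^2\gamma(h)+\omega'^2\gamma(h')\}$. Thus,
uniformly in $\tau\ge\tau_-$,
\[
 \Upsilon\le Ce^{-c(\|h\|^{2H}+\|h'\|^{2H})}\|x\|^{4H-4}.
\]
Summing proves (a).

For (b), expand $\cosh$ to order $2p_*$, and expand $\rho$ in $(h,h')$ to total degree
four. Up to an error $Ce^{-c(\|h\|^{2H}+\|h'\|^{2H})}\|x\|^{-3}$, the function $\Upsilon$
is then a finite sum of terms
\[
 k(x)\cdot\omega^{2p}h^\nu e^{-\omega^2\gamma(h)}\cdot
 \omega'^{2p}h'^{\nu'}e^{-\omega'^2\gamma(h')},\qquad
 1\le p\le p_*,\quad 2p\le|\nu|,|\nu'|\le6p .
\]
Each $k$ is smooth away from $0$ and homogeneous of degree at most $4H-4$. The errors
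add up to $O(N)$. Extending these terms to the close quadruples with $x\ne0$ also costs
$O(N)$. We are left with finitely many sums
$\sum_{t\ne t'}k(t-t')b_\nu(t)b_{\nu'}(t')$, where, for $t\in Q$,
\[
 b_\nu(t)=\sum_{h\in Q-t}h^\nu a(h),\qquad
 a(h)=\int_1^2w(\omega)\,\omega^{2p}e^{-\omega^2\gamma(h)}\,\dd\omega .
\]
For $e_1,e_2\in\{0,1\}$ we have $\sum_{h\in\Z^2}|h_1|^{e_1}|h_2|^{e_2}h^\nu a(h)=0$. This
holds by symmetry if some $\nu_l$ is odd, and by the hypothesis on $w$ otherwise.

There are two consequences. First, $b_\nu(t)$ decays faster than any power of the distance
from $t$ to the boundary of $Q$, so $\sum_{t\in Q}|b_\nu(t)|\le CD$. Second,
\[
 \sum_{t\in Q}b_\nu(t)=\sum_h(D-|h_1|)_+(D-|h_2|)_+h^\nu a(h)=O(e^{-cD^{2H}}),
\]
which is smaller than every power of $n$.

By the first bound, a pair of equal or adjacent cells contributes $O(D^2)$. Now take
nonadjacent cells with corners $t_0$ and $t_0'$, where $t_0-t'_0=De$. Then
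\[
 k(t-t')=k(t-t_0')+k(t_0-t')-k(t_0-t_0')+O(\|e\|^{4H-6}).
\]
By the second bound, the first three terms contribute negligibly. The last contributes
$O(D^2\|e\|^{4H-6})$, which is summable over $e\in\Z^2$ because $H<1$. There are $N/D^2$
cells, so the far quadruples contribute $O(N)$ in all.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
Every linear combination in question has the form
$\sum_R\Pi_R(\omega)e^{-\omega^2\tau R^{2H}}$. Here $R$ runs over the norms of lattice
points, and the $\Pi_R$ are polynomials of bounded degree whose coefficients grow
polynomially in $R$. Such a function is analytic on $(0,\infty)$. If it vanishes on
$[1,2]$, then letting $\omega\to\infty$ shows successively that every $\Pi_R$ is zero. So
the linear relations among the $G_{p,\nu}$ do not depend on $\theta$. In the same way,
$\bar I_{\theta,\infty}$ determines its first two positive exponents $\tau$ and
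$2^H\tau$, and hence determines $\theta$.

Suppose that
$a\,\partial_\tau\bar I_{\theta,\infty}+b\,\partial_H\bar I_{\theta,\infty}\in\mathcal N_\theta$.
The only lattice points of norm $R=2^l$ lie on the axes. Comparing the coefficients of
$\omega^2$ in $\Pi_R$ for these $R$ gives $(a+2b\tau\log R)R^{2H}=\Pi(R)$, where $\Pi$ is a
fixed polynomial with no terms of degree below two. Since $2H<2$, letting $l\to\infty$
gives $\Pi=0$, and then $a=b=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
For $i\le2$, take $\eta^i=\xi^0/v_0$. For $i\ge3$, regard $C_{i-2}$ as a convolution
operator on $\Z^2$. Put $\bar C=\sum_hC_{i-2}(h)$ and $T=\Id-C_{i-2}/\bar C$, so that
$0\le T\le\Id$. Define
\[
 \eta^i=\bar C^{-1}\sum_{q<r}T^q\xi^{i-2}+v_0^{-1}T^r\xi^0 .
\]
This involves only noise within $(r+1)\ell_{i-2}\le\ell_{i-1}$. Its cross-covariance with
$X^0$ is $(\Id-T)\sum_{q<r}T^q+T^r=\Id$, so \eqref{eq:ibp} is Gaussian integration by
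parts. The conditional variance of $\sS_i(u)$ is at most
$r^2\|u\|^2/\bar C+\|T^ru\|^2/v_0$. Finally, $T^ru$ is an average of $r$-fold differences
of $u$ with steps at most $\ell_{i-2}$. Hence $\sup|T^ru|\prec n^2\lambda^{-r}$, and
\eqref{eq:cost} follows for $r$ large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
\emph{Regularity.} Write $x_t=X_t^{i+1}$ and $\rho=\rho_Q^i$. Match each $t\in Q$ with a
site $t'\in Q$ at distance $O(\ell_{i-1})$ that has $e^i_Q(t')=1$, using each $t'$ a
bounded number of times. Put
\[
 \varpi=\max_t\frac{|x_t-x_{t'}|}{\sqrt{v_i}},\qquad
 z(y)=\log n+\varpi+\min_t\frac{|y-x_{t'}|}{\sqrt{v_i}} .
\]
Then, for every $q\ge0$,
\begin{equation}\label{eq:ratio}
 \sum_{t\in Q}|p_i^{(q)}(y-x_t)|\le C_qs_i^{-q}z(y)^qe^{5z(y)\varpi}\rho(y).
\end{equation}
Indeed, terms with $|y-x_{t'}|\le5z\sqrt{v_i}$ may be compared directly with
$p_i(y-x_{t'})$. The others add up to at most $C_qs_i^{-q-1}n^2e^{-6z^2}$, while
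$\rho(y)\ge cs_i^{-1}e^{-z^2/2}$.

Both $\lambda\varpi$ and the supremum of $z(X^i_x)$ over the support of $e^i_Q$ have
Gaussian tails beyond $C\log n$. So at $y=X_x^i$ the factor $z^qe^{5z\varpi}$ is
$\prec1$. Assume inductively that $\sup|V^{i+1}|\prec s_j$, and note that
$|\varkappa|/s_i\prec s_j$. By \eqref{eq:ratio} and the quotient rule, the $q$th
derivative of $\sum_t\chi_td^i_t/\rho$ at $X_x^i$ is $\prec s_js_i^{-q}$. The chain rule and
\eqref{eq:sup} now give regularity, which continues the induction.

\emph{Cost.} Put $d=\sum_{t\in Q}d_t^i$ and $b=\ell_{i+1}^2/s_i$. By \eqref{eq:cost}, it
suffices to show that for each cell
\begin{equation}\label{eq:energy}
 \E\sum_{t\in Q}\cK_i[1]_t^2\le\E\int\frac{d^2}\rho\le\lambda^Cs_j^2\,b\,D^H .
\end{equation}
The middle term equals $\E\sum_te_Q^i(t)(d/\rho)(X_t^i)^2$, which gives the first
inequality. For $i=i_*$, the second follows from $(d/\rho)(X^i_t)\prec s_j$.

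For $i<i_*$, condition on $\cF_{i+2}$ and write $\bar\rho=\E\rho$. Up to a negligible
error, we may restrict the integral to an interval of length $\lambda D^H$ determined by
$\cF_{i+2}$. Each $d_t^i(y)$ is now a function of $\xi^{i+1}_t$, so these variables have
range of dependence $\ell_{i+1}$. Identity \eqref{eq:flux} at index $i+1$, with $\chi=1$ and
$\varphi=p_i(y-\cdot)$, says that $\E d(y)=0$. On the overwhelming event that $\varpi\le1$
and $\sup|V^{i+1}|\le\lambda s_j$, we have
$\sum_t(d_t^i)^2\le\lambda^Cs_j^2\rho/s_i$. Therefore, up to a negligible term in the
first bound,
\[
 \E d^2\le\lambda^Cs_j^2\,b\,\bar\rho,\qquad\Var\rho\le Cb\bar\rho .
\]
Where $\bar\rho\ge b$ and $\rho\ge\bar\rho/2$, the first bound shows that $d^2/\rho$
contributes at most $\lambda^Cs_j^2b$ per unit length. On the remaining set of $y$, use
$(d/\rho)(X^i_t)\prec s_j$. By Chebyshev's inequality, the expected mass of $\rho$ on that
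set is at most $Cb$ per unit length. This proves \eqref{eq:energy}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:res}]
Fix $Q$, $\alpha$, $\col$, $i$ and $a$. There are polynomially many relevant choices. For
each block $B$ near $Q$, fix a $\lambda\ell_i$-separated set $T_B\subset Q$ of
$\lceil(L/\lambda\ell_i)^2\rceil$ sites, not depending on $a$. Take these sites within
$2L\sqrt{\log n}$ of $B$ and at distance at least $L$ from $\Z^2\setminus Q$. The units are
the sites $t\in T_B$ with $X_t^{i+1}\in[a,a+s_i/\lambda)$, where $B$ is active with color
$\col$ and role $(Q,i)$. They have the required separation. By \eqref{eq:sup}, the balls of
their blocks belong to $\cR_g$ with overwhelming probability.

To count them, condition only on $\cF_{k+k_0+1}$, and let $\bar M=\E M_Q$. For $t\in T_B$,
the variables $m_B$ and $X_t^{i+1}$ are Gaussian. Their variances are at least
$c\lambda^6s^2$ and differ by $O(s^2)$, and their means differ by at most $\lambda s$. So at
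any two points within $\lambda^2s$ of $\alpha$, their densities are either within a factor
$2$ of each other or both negligible. Consequently
\[
 \PP\bigl(X_t^{i+1}\in[a,a+s_i/\lambda)\bigr)\ge
 \frac{s_i}{4\lambda^2s}\,\PP(|m_B-\alpha|\le\lambda s)
\]
up to a negligible term.

Split the blocks into $\lambda^C$ classes, each $3\ell_{k+k_0}$-separated. Within a class,
the fields and labels at different blocks are independent. By
Theorem~\ref{thm:ineq}(b), $M_Q\le2\bar M+\lambda^C$ with overwhelming probability. Thus, for
$C_0$ large, we need consider only $\bar M\ge\lambda^{C_0}s/3$, and then $M_Q\le3\bar M$.

In some class, the expected number of units is at least
$\lambda^{-C}\bar M(L/\ell_i)^2s_i/s$. Each block supplies at most $(L/\ell_i)^2$ units. The
ratio of these two quantities is at least $\lambda$ when $C_0$ is large. By
Theorem~\ref{thm:ineq}(b), the number of units is at least half of that expectation with
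overwhelming probability. Finally, $(L/\ell_i)^2s_i/s=(L/\ell_i)^{2-H}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fluct}]
Both $|f_0'(x)|$ and $\Var(f(Y_t)\mid X_t^0=x)^{1/2}$ are at most
$C\sum_y|\vartheta_y|e^{-c(x-y)^2}$. The square of this function has integral at most
$C\delta^{-1}\|\vartheta\|^2$. Using this for $q\le1$, and the definition of $\cE_{q-1}$ for
$q\ge2$, we obtain
\begin{equation}\label{eq:fq}
 \int_{\cI_{i-1}}(f_q')^2\le\frac{\lambda^C\cE_{i-1}(\vartheta)}{M_q\ell_q^4s_q},\qquad
 0\le q\le i .
\end{equation}
Heights leave $\cI_{i-1}$ with negligible probability, and
$|f_q|+|f_q'|\le C\|\vartheta\|_1$ everywhere. Such excursions therefore contribute negligibly,
uniformly over $\cE_0(\vartheta)\le1$.

Write $\mu=\sum_{q=-1}^i\sum_{t\in T}\Delta_{t,q}$, where
\[
 \langle\vartheta,\Delta_{t,q}\rangle=f_q(X_t^q)-f_{q+1}(X_t^{q+1})\quad(q\ge0),\qquad
 \langle\vartheta,\Delta_{t,-1}\rangle=f(Y_t)-f_0(X^0_t).
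\]
Let $q\ge0$. Given $\cF_{q+1}$, the $\Delta_{t,q}$ are centered and have range of dependence
$\ell_q$. The density of $X_t^q$ is at most $C/s_i$. So the Poincar\'e inequality and
\eqref{eq:fq} give
\[
 \Var\sum_{t\in T}\langle\vartheta,\Delta_{t,q}\rangle
 \le C\ell_q^2\,\ell_i^2\,\frac{s_q^2}{s_i}\cdot
 \frac{\lambda^C\cE_{i-1}(\vartheta)}{M_q\ell_q^4s_q}
 \le\frac{\lambda^C\cE_{i-1}(\vartheta)}{M_i}.
\]
Next, $\langle\vartheta,\Delta_{t,q}\rangle$ is an average of integrals of $f_q'$ over
intervals of length $\prec s_q$. The Cauchy--Schwarz inequality and \eqref{eq:fq} give
$|\Delta_{t,q}|_{i-1}\prec\lambda^CM_q^{-1/2}\ell_q^{-2}$. Split $T$ into $O(\ell_q^2)$ classes,
each with $O(\ell_i^2/\ell_q^2)$ conditionally independent terms. By
Theorem~\ref{thm:ineq}(a),
\[
 \Bigl|\sum_{t\in T}\Delta_{t,q}\Bigr|_{i-1}\prec\lambda^C\frac{\ell_i/\ell_q}{\sqrt{M_q}}
 =\lambda^C\sqrt{\frac{s_i/s_q}{M_i}} .
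\]
For $q=-1$ the terms are conditionally independent. The variance bound follows from the
first two sentences of the proof. The norm bound follows from
$|f(y)-f(y')|\le(|y-y'|/\delta)^{1/2}\|\vartheta\|$ for $y,y'\in\delta\Z$. Summing over $q$
completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shell}]
By orthogonality of the Hermite polynomials, $\nabla^q\bar g$ has Hilbert--Schmidt norm at most
$\sqrt{q!}$ everywhere. Put $\Xi_l=R+\sum_{l'>l}\mu_{l'}$. Consider a term
$\E\langle A,\nabla^q\bar g(\Xi_l,O)\rangle$, where $l\le q<r$ and $A$ is $S$ times a tensor
product of $q$ vectors from $\mu_1,\dots,\mu_l$. The quantity $\E[S\bar g(\Xi,O)]$ is such a
term, with $l=q=0$.

Expand about $\Xi_{l+1}$ in powers of $\mu_{l+1}$, up to total degree $r-1$. The remainder is
$O(\varepsilon^r)$. By independence, the leading term factorizes as
$\langle\E A,\E\nabla^q\bar g(\Xi_{l+1},O)\rangle$. The other terms are of the form under
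consideration, with $l$ increased by one and $q$ by at least one. After at most $r$ rounds, only
remainders and factorized terms are left.

The factorized term with $q=0$ vanishes. The only one with $q=1$ is
$\langle\E S\mu_1,\E\nabla\bar g(\Xi_2,O)\rangle$. Since $\|\E S\mu_1\|\le2\sigma$, replacing
$\Xi_2$ by $\Xi$ costs $O(\sigma\varepsilon)$. For $q\ge2$, write $A=\mu_1\otimes A'$. Applying
$\Cov\mu_1\le\sigma^2\Id$ to each coordinate of $A'$ gives
$\|\E A\|_{\mathrm{HS}}^2\le\sigma^2\E\|A'\|_{\mathrm{HS}}^2\le4\sigma^2\varepsilon^2$.
\end{proof}

\end{document}
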